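\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\V}{\mathbb V}
\newcommand{\D}{\mathbb D}
\newcommand{\W}{\mathbb W}
\newcommand{\Bb}{\mathbb B}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Kc}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\weak}{\rightsquigarrow}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Testing relevant hypotheses in functional time series without a central limit theorem}
\author{Claude}
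\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dette, Kokot and Volgushev constructed a self-normalized test for the hypothesis that the squared $L^2$-norm of a mean function does not exceed a threshold. Their theorem assumes more than two moments, short memory, a positive threshold and a positive long-run variance. We replace these four conditions by the requirement that the partial sums have some non-zero scaling limit with ergodic increments. Neither the limit nor the rate has to be known. One test then has exact asymptotic level under infinite variance, long memory, antipersistence and non-Gaussian limits, and it agrees asymptotically with the original test when the limit is Brownian. No mixing condition is imposed and no block length has to be selected. Continuity of the limit distribution is proved rather than assumed: a self-similar process with stationary ergodic increments and index in $(0,1)$ is either zero or has finite dimensional distributions which charge no smooth hypersurface. Two impossibility results explain the remaining assumptions, and the method is extended to relevant change points.
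\end{abstract}

\section{Introduction}\label{sec1}

When curves are recorded over time, the practical question is often whether a mean function, or a change in it, is large enough to matter. If $d$ is the squared $L^2$-norm of the function in question and $\Delta\ge0$ is the largest value regarded as negligible, this leads to the \emph{relevant hypotheses}
\begin{equation}\label{hyp}
H_0: d\le\Delta\quad\text{versus}\quad H_1: d>\Delta .
\end{equation}
\cite{DKV} adapted the self-normalization of \cite{Lobato} and \cite{Shao} to this problem. Their Theorem 2.1 states that the rejection probability of their test tends to $0$, $\alpha$ or $1$ according as $d<\Delta$, $d=\Delta$ or $d>\Delta$. The errors must be Bernoulli shifts with $2+\psi$ moments and summable approximation coefficients. Moreover $\Delta$ must be positive, and at the boundary so must a long-run variance $\tau^2$.

The method has since been carried over to eigensystems by \cite{DK}, to second order dynamics by \cite{vDD} and to high-dimensional data by \cite{QD}. More recently \cite{CH} allowed for sparse and noisy sampling of the curves, and \cite{Bastian} treated the supremum norm. All these tests take their critical values from a Brownian limit. For heavy-tailed or long-range dependent curves [see \cite{LRS} for the latter] these values are wrong, and the limiting type I error can be arbitrarily close to one (Example \ref{ex2}). Functional data raise a further difficulty. Tails and memory may depend on the direction, so that the quadratic term in the estimator of $d$ can dominate the linear one even if $d>0$.

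For real data, unknown limits are commonly handled by subsampling [\cite{PR}]. Self-normalized versions were developed by \cite{RW} for heavy tails, by \cite{HJL} for long memory, and by \cite{JMP} and \cite{BTZ} for both. The last paper is the closest to the present one, and the calibration used below is of the same kind. Related consistency results are due to \cite{ZHWW}, \cite{BT} and \cite{BW}. This literature controls the dependence between blocks by mixing or weak dependence coefficients, or by a structural model such as Gaussian subordination or a linear filter. Under long memory there are usually further conditions on the block length or the spectral density. Continuity of the limit distribution, which is needed for an exact level, is assumed or checked case by case.

In this paper we show that none of these conditions is needed for \eqref{hyp}. The conclusion of \cite{DKV} holds, with an empirical critical value, whenever the partial sums have a non-zero scaling limit with ergodic increments. The proof has two ingredients which, to the best of our knowledge, are new. The first is that stationarity transfers the law of large numbers from the limit process to the subsamples, for all block lengths $b\to\infty$ with $b=o(n)$. The second is that the finite dimensional distributions of such a limit vanish on all $C^1$ hypersurfaces. In our setting this extends the theorem of \cite{OV} that the one-dimensional marginals of a self-similar process with stationary increments have no atoms, apart from trivial cases.

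Section \ref{sec2} contains the test, the main theorem, examples and two impossibility results. Change points are considered in Section \ref{sec3}. All proofs are given in the Appendix.

\section{Relevant hypotheses under an unknown scaling limit}\label{sec2}

Let $\Hc=L^2(T)$, or any real separable Hilbert space, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. Convergence in distribution is denoted by $\weak$. A fraction with denominator zero is read as zero.

\subsection{The one sample problem}\label{sec21}

We observe $X_j=\mu+\eta_j\in\Hc$ for $j=1,\dots,n$, and test \eqref{hyp} with $d=\|\mu\|^2$. Fix $k\ge2$, points $0<\lambda_1<\dots<\lambda_k=1$, and a probability measure $\nu$ with masses $\nu_j>0$ at $\lambda_1,\dots,\lambda_{k-1}$. For $z\in\R^k$ put
\[
v(z)=\Big\{\sum_{j=1}^{k-1}\nu_j(z_j-\lambda_j^2z_k)^2\Big\}^{1/2}.
\]
Note that $v(z)$ does not change if a multiple of $(\lambda_1^2,\dots,\lambda_k^2)$ is added to $z$. For the window $X_{i+1},\dots,X_{i+b}$ define
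\[
\T_{i,b}(\lambda)=\lambda^2\Big\|\frac1{\floor{b\lambda}}\sum_{l=1}^{\floor{b\lambda}}X_{i+l}\Big\|^2,\qquad
\V_{i,b}=v\big(\T_{i,b}(\lambda_1),\dots,\T_{i,b}(\lambda_k)\big),
\]
and let $\hat\T_n=\T_{0,n}(1)$ and $\hat\V_n=\V_{0,n}$. Up to a rounding term of order $O_\Prob(1/n)$ in $\hat\V_n$, these are the statistics of \cite{DKV}. Their test rejects if
\begin{equation}\label{old}
\hat\T_n>\Delta+q_{1-\alpha}(\W)\,\hat\V_n .
\end{equation}
Here $q_{1-\alpha}(\W)$ is the $(1-\alpha)$-quantile of $\W=\Bb(1)/v\big((\lambda_j\Bb(\lambda_j))_{j\le k}\big)$, and $\Bb$ is a standard Brownian motion.

We keep the statistics and take the critical value from all windows of all lengths. Let
\begin{equation}\label{Fhat}
R_{i,b}=\frac{\T_{i,b}(1)-\hat\T_n}{\V_{i,b}},\qquad
\hat F_n(x)=\sum_{b=1}^n\frac{w_{n,b}}{n-b+1}\sum_{i=0}^{n-b}\mathbf 1\{R_{i,b}\le x\},
\end{equation}
where $w_{n,b}=b^{-1}/\sum_{l\le n}l^{-1}$. These are the logarithmic weights of almost sure limit theory [\cite{Brosamler}]. All results hold for any deterministic probability weights with
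\begin{equation}\label{weights}
\lim_{n\to\infty}\sum_{K\le b\le n/K}w_{n,b}=1\quad\text{for every }K\ge1,
\end{equation}
and in particular for any single block length $b_n\to\infty$ with $b_n=o(n)$. With $\hat q_{1-\alpha}=\inf\{x:\hat F_n(x)\ge1-\alpha\}$, we reject $H_0$ if
\begin{equation}\label{new}
\hat\T_n>\Delta+\hat q_{1-\alpha}\hat\V_n .
\end{equation}

To state the assumptions, write $S(x)=\sum_{l=1}^{\floor x}\eta_l$, so that
\[
\hat\T_n-d=\frac2n\ip\mu{S(n)}+\frac1{n^2}\|S(n)\|^2 .
\]
We allow either of the two terms to dominate, or both to contribute.

\begin{itemize}
\item[(S1)] The sequence $(\eta_j)_{j\in\mathbb Z}$ is strictly stationary, with $\E\|\eta_0\|<\infty$ and $\E\eta_0=0$.
\item[(S2)] There is a positive sequence $r_n=n^{-\gamma}L(n)$, with $0<\gamma<2$ and $L$ slowly varying, such that the finite dimensional distributions of
\[
\big(A_n(t),B_n(t)\big)=\Big(\frac{2\ip\mu{S(nt)}}{nr_n},\ \frac{S(nt)}{n\sqrt{r_n}}\Big),\qquad t\ge0,
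\]
converge to those of a process $Y=(A,B)$ in $\R\times\Hc$ with $\Prob(Y(1)\ne0)>0$. If $\gamma\ge1$, then $A\equiv0$.
\item[(S3)] For all $t_1,\dots,t_m\ge0$, the stationary sequence $\big(Y(l+t_i)-Y(l)\big)_{i\le m}$, $l=0,1,\dots$, is ergodic.
\end{itemize}

One of the components $A$, $B$ may vanish. Regular variation is the usual form of a norming sequence in a functional limit theorem [\cite{Lamperti}], and the upper restrictions on $\gamma$ make $Y$ continuous in probability. Assumption (S3) concerns only the limit. The test uses neither $r_n$ nor the law of $Y$. Define
\begin{equation}\label{Z}
Z=(Z_1,\dots,Z_k),\qquad Z_j=\lambda_jA(\lambda_j)+\|B(\lambda_j)\|^2 .
\end{equation}

\begin{theorem}\label{main}
Let (S1)--(S3) hold and let $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] Almost surely $v(Z)>0$, and $Z_k/v(Z)$ has a continuous distribution function $F$. Moreover $(\hat\T_n-d)/\hat\V_n\weak F$ and $\sup_x|\hat F_n(x)-F(x)|=o_\Prob(1)$.
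\item[(b)] We have $\hat\T_n-\hat q_{1-\alpha}\hat\V_n=d+O_\Prob(r_n)$, and for every $\Delta\ge0$
\[
\lim_{n\to\infty}\Prob\big(\hat\T_n>\Delta+\hat q_{1-\alpha}\hat\V_n\big)=
\begin{cases}
0&\text{if }d<\Delta,\\
\alpha&\text{if }d=\Delta,\\
1&\text{if }d>\Delta.
\end{cases}
\]
\item[(c)] Suppose that $F(q)=1-\alpha$ has a unique solution $q$. Then, for any sequence of thresholds $\Delta_n$, the test \eqref{new} and the infeasible test with critical value $q$ make the same decision with probability tending to one. In particular, if $Y=(\tau\Bb,0)$ with $\tau>0$, this holds for the tests \eqref{new} and \eqref{old}.
\end{itemize}
\end{theorem}

The proof is in Section \ref{pf2}, and we outline it here. The windows of length $b$ can be arranged in chains of $K$ adjacent windows. By stationarity all chains have the same law, which for large $b$ is close to the law of $K$ consecutive increments of $Y$. By (S3) the average over one chain is nearly constant if $K$ is large. The triangle inequality gives the same for the average over all chains, however strongly these depend on each other.

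The harder point is the continuity of $F$, because nothing is known about $Y$ beyond its invariance under shifts and dilations. We state the result in a form which also serves in Section \ref{sec3}. A \emph{contrast} is a map $\Lambda y=\sum_{t\ge0}c(t)y(t)$, where finitely many $c(t)$ are non-zero and $\sum_tc(t)=0$. It \emph{involves} the point $t$ if $c(t)\ne0$.

\begin{theorem}\label{surface}
Let (S1)--(S3) hold. Let $\Lambda_1,\dots,\Lambda_k$ be contrasts, each of which involves a point that none of the others involves, and put $Z_j=\lambda_j\Lambda_jA+\|\Lambda_jB\|^2$. Then for every $\Phi\in C^1(\R^k)$
\[
\Prob\big(\Phi(Z)=0,\ \operatorname{grad}\Phi(Z)\ne0\big)=0 .
\]
In particular $\Prob(\Phi(Z)=0)=0$ for every non-zero polynomial $\Phi$.
\end{theorem}

The vector \eqref{Z} corresponds to $\Lambda_jy=y(\lambda_j)-y(0)$. The proof uses only self-similarity and the stationarity and ergodicity of the increments. With $B\equiv0$ it therefore applies to every non-zero real process with these properties and index in $(0,1)$.

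\begin{remark}
Since $\alpha\in(0,1)$ is arbitrary, Theorem \ref{main} also covers the equivalence problem, where the null hypothesis $d>\Delta$ is rejected if $\hat\T_n\le\Delta+\hat q_\alpha\hat\V_n$. Likewise $[\hat\T_n-\hat q_{1-\alpha/2}\hat\V_n,\ \hat\T_n-\hat q_{\alpha/2}\hat\V_n]$ has asymptotic coverage $1-\alpha$ and length $O_\Prob(r_n)$. Two jointly stationary samples of equal size are handled by taking differences.
\end{remark}

\begin{remark}
Like the theorem of \cite{DKV}, Theorem \ref{main} is a first order result for a fixed process. We make no claim about uniformity or finite sample accuracy. The logarithmic weights satisfy \eqref{weights} only at the rate $1/\log n$, so more concentrated weights may be preferable in practice. We consider only finitely supported $\nu$, as in the numerical work of \cite{DKV}, and in return need no tightness of the partial sum process. Assumption (S2) excludes slowly varying rates, and also the case where $\ip\mu{S(n)}$ is bounded in probability but not zero.
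\end{remark}

\subsection{Examples}\label{sec22}

\begin{example}[Short memory]\label{ex1}
Under assumptions (A1)--(A4) of \cite{DKV}, Theorem 1.1 of \cite{BHR} shows that $n^{-1/2}S(n\,\cdot)$ converges to a Brownian motion $\Gamma$ in $\Hc$. Its covariance is the long-run covariance operator $C$. If $\tau^2=4\ip\mu{C\mu}>0$, then (S1)--(S3) hold with $r_n=n^{-1/2}$ and $Y=(\tau\Bb,0)$. By part (c) no power is lost relative to \eqref{old}.

If $\mu=0$ and $C\ne0$, the assumptions hold with $r_n=1/n$ and $Y=(0,\Gamma)$. So the level is also exact for $\Delta=0$. The same $r_n$ and $Y$ apply if $\mu\ne0$, $C\neq0$ and $\ip\mu{\eta_0}=0$ almost surely, a case with $\tau^2=0$.
\end{example}

\begin{example}[Heavy tails and long memory]\label{ex2}
Let $a_n$ be regularly varying with index $H\in(0,1)$. Suppose that the finite dimensional distributions of $S(n\,\cdot)/a_n$ converge to those of a non-zero process $\Gamma$ with ergodic increments. If $\ip\mu\Gamma\not\equiv0$, take $r_n=a_n/n$ and $Y=(2\ip\mu\Gamma,0)$. If $\mu=0$, take $r_n=(a_n/n)^2$ and $Y=(0,\Gamma)$.

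This covers independent errors attracted to a $p$-stable law, for any $p\in(1,2]$ and any skewness. It also covers fractional Brownian motion, Hermite processes and linear fractional stable motion as limits. Their increments are Bernoulli shifts of the increments of a L\'evy process, and hence ergodic [see \cite{PT} for the representations and limit theorems].

The test \eqref{old} can fail badly here. If $A$ is a fractional Brownian motion and $H\uparrow1$, then $A(t)-tA(1)\to0$ in probability, and the limiting level of \eqref{old} tends to $1/2$. If $A$ is a centered $p$-stable L\'evy process with unit scale, totally skewed to the left, then $A(t)=t|\tan(\pi p/2)|+O_\Prob(1)$ as $p\downarrow1$. The limiting level then tends to $1$.
\end{example}

\begin{example}[Gaussian errors]
Let the errors be stationary and Gaussian. Suppose that $a_n^2=\operatorname{Var}\ip\mu{S(n)}$ is regularly varying with index $2H\in(0,2)$, and that $\E\|S(n)\|^2=o(na_n)$. Convergence of the covariances gives (S2) with $r_n=a_n/n$, $B\equiv0$ and a fractional Brownian motion $A$, so (S3) holds too. Nothing else is required of the spectrum. For $H<1/2$ we have $\tau^2=0$, and the test works at a rate faster than $n^{-1/2}$.
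\end{example}

\begin{example}[Direction dependent behaviour]
Let $e_1,e_2$ be orthonormal, $\mu=e_1$ and $\eta_j=\xi_je_1+\zeta_je_2$, where $(\xi_j)$ is Gaussian white noise. Let $(\zeta_j)$ be independent of $(\xi_j)$, and either fractional Gaussian noise with index $H\in(1/2,1)$ or i.i.d.\ centered $(1/H)$-stable. Then (S1)--(S3) hold with $r_n=\max(n^{-1/2},n^{2H-2})$. For $H<3/4$ only $A$ is non-zero, for $H>3/4$ only $B$, and for $H=3/4$ both are. Theorem \ref{main} applies in all three regimes.
\end{example}

\subsection{The role of the assumptions}\label{sec23}

One might hope to replace (S2) by a moment condition of order less than two, or to delete (S3). Neither is possible for a procedure which retains the performance of \eqref{old} in the Brownian case. The first argument below follows the idea of \cite{BS}. The second uses contiguity in the manner of \cite{Mueller}.

\begin{theorem}\label{imposs}
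\begin{itemize}
\item[(i)] Let $L_n=L_n(X_1,\dots,X_n)$ satisfy $L_n=d+O_\Prob(n^{-1/2})$ for every bounded i.i.d.\ sequence with $\operatorname{Var}\ip\mu{X_1}>0$. Then there is an i.i.d.\ sequence with $d>0$ and $\E\|X_1\|^p<\infty$ for all $p<2$, such that $\limsup_n\Prob(L_n>d)=1$.
\item[(ii)] Let $\alpha<1/8$ and $\Delta=1$. Consider any sequence of tests which agrees with \eqref{old} with probability tending to one whenever (S1)--(S3) hold with $d=1$ and $Y=(\tau\Bb,0)$. Then there is a process with $d=1$, satisfying (S1) and (S2), for which the upper limit of the rejection probabilities exceeds $\alpha$.
\end{itemize}
\end{theorem}

\section{Relevant change points}\label{sec3}

Now let
\begin{equation}\label{cp}
X_j=\mu+\delta\,\mathbf 1\{j>m_0\}+\eta_j,\qquad j=1,\dots,n,
\end{equation}
where $m_0=\floor{n\theta_0}$ is unknown and $\theta_0\in(\eps_0,1-\eps_0)$ for a fixed $\eps_0>0$. We test \eqref{hyp} with $d=\|\delta\|^2$. In contrast to Theorem 3.1 of \cite{DKV}, the error process is the same on both sides of the change.

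For a stretch $x=(x_1,\dots,x_b)$ and a split point $m$ define
\[
D(x;m,\lambda)=\frac1{b-m}\sum_{l=m+1}^{m+\floor{\lambda(b-m)}}x_l-\frac1m\sum_{l=1}^{\floor{\lambda m}}x_l .
\]
Write $X=(X_1,\dots,X_n)$. As in \cite{DKV}, let $\hat m$ be a maximizer of
\[
\hat f(m)=\frac mn\Big(1-\frac mn\Big)\|D(X;m,1)\|^2,\qquad \eps_0n\le m\le(1-\eps_0)n .
\]
The following rate is known under short memory and more than two moments [see \cite{ARS}]. We need it without these conditions.

\begin{prop}\label{rate}
If (S1) holds, $(\eta_j)$ is ergodic and $\delta\ne0$, then $\hat m-m_0=O_\Prob(1)$.
\end{prop}

Put $\hat\delta=D(X;\hat m,1)$, $\hat\D_n=\|\hat\delta\|^2$ and $\hat\V_n^{cp}=v\big((\|D(X;\hat m,\lambda_j)\|^2)_{j\le k}\big)$. A typical window contains no change, so we insert the estimated one and set
\[
\T^{cp}_{i,b}(\lambda)=\big\|\lambda\hat\delta+D\big(X_{i+1},\dots,X_{i+b};\floor{b\hat m/n},\lambda\big)\big\|^2 .
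\]
Let $\hat q^{cp}_{1-\alpha}$ be the quantile obtained from \eqref{Fhat} when $\T_{i,b}$ is replaced by $\T^{cp}_{i,b}$, also in $\V_{i,b}$, and $\hat\T_n$ is replaced by $\hat\D_n$. We reject if
\begin{equation}\label{cptest}
\hat\D_n>\max\big\{\Delta+\hat q^{cp}_{1-\alpha}\hat\V^{cp}_n,\ \Delta/2\big\}.
\end{equation}
The term $\Delta/2$ serves only to cover $\delta=0$.

\begin{theorem}\label{cpthm}
Let $\Delta>0$, let (S1) hold in model \eqref{cp}, and let $(\eta_j)$ be ergodic. If $\delta\ne0$, assume (S2) and (S3) with $\delta$ in place of $\mu$ and with $\gamma<1$. Then
\[
\lim_{n\to\infty}\Prob\big(\text{the test \eqref{cptest} rejects}\big)=
\begin{cases}
0&\text{if }\|\delta\|^2<\Delta,\\
\alpha&\text{if }\|\delta\|^2=\Delta,\\
1&\text{if }\|\delta\|^2>\Delta.
\end{cases}
\]
\end{theorem}

The idea of the proof is that, by Proposition \ref{rate}, estimating $m_0$ affects only a bounded number of summands. The argument for Theorem \ref{main} then applies with different contrasts.

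\appendix
\section{Proofs}

Two classical facts are used repeatedly. By the ergodic theorem, the averages of an integrable stationary ergodic sequence in a separable Hilbert space converge to the mean, almost surely and in $L^1$. By Potter's bound for regularly varying sequences,
\begin{equation}\label{potter}
r_n/r_b\to0\qquad\text{if } b\to\infty\text{ and }n/b\to\infty .
\end{equation}

\subsection{Technical results}

Put $H_A=1-\gamma$ and $H_B=1-\gamma/2$.

\begin{lemma}\label{scaling}
Assume (S1) and (S2). For all $s\ge0$ and $h>0$ the process
\[
\Big(h^{-H_A}\{A(s+ht)-A(s)\},\ h^{-H_B}\{B(s+ht)-B(s)\}\Big)_{t\ge0}
\]
has the same finite dimensional distributions as $(A,B)$.
\end{lemma}

\begin{proof}
A single summand $\eta_l$ contributes $o_\Prob(1)$ to $(A_n,B_n)$. For $B_n$ this holds because $n\sqrt{r_n}\to\infty$, and for $A_n$ with $\gamma<1$ because $nr_n\to\infty$. If $\gamma\ge1$, then $A\equiv0$, so that
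\[
\ip\mu{\eta_{n+1}}=\ip\mu{S(n+1)}-\ip\mu{S(n)}=o_\Prob(nr_n),
\]
and all $\eta_l$ have the same law.

Let $m=\floor{nh}$. For fixed $t$, the sums $S(n(s+ht))-S(ns)$ and $\sum_{l=1}^{\floor{mt}}\eta_{\floor{ns}+l}$ differ by a bounded number of summands. As a process in $t$, the second has the law of $S(mt)$. The assertion follows from (S2), since $mr_m/(nr_n)\to h^{H_A}$ and $m\sqrt{r_m}/(n\sqrt{r_n})\to h^{H_B}$.
\end{proof}

\begin{lemma}\label{blocks}
For each $b\in\mathbb N$ let $(U_{i,b})_{i\ge0}$ be a stationary sequence in a Polish space. Suppose that, for every $K$,
\[
(U_{0,b},U_{b,b},\dots,U_{(K-1)b,b})\weak(U^{(0)},\dots,U^{(K-1)})\qquad(b\to\infty),
\]
where $(U^{(l)})_{l\ge0}$ is stationary and ergodic. Let $g$ be bounded, measurable and almost surely continuous at $U^{(0)}$. If $b\to\infty$ and $N/b\to\infty$, then
\[
\E\Big|\frac1N\sum_{i=0}^{N-1}g(U_{i,b})-\E g(U^{(0)})\Big|\to0 .
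\]
\end{lemma}

\begin{proof}
We may assume $\E g(U^{(0)})=0$. Fix $K$. Every run of $Kb$ consecutive integers is a disjoint union of $b$ progressions $\{i,i+b,\dots,i+(K-1)b\}$. Thus $\{0,\dots,N-1\}$ splits into at most $N/K$ such progressions and fewer than $Kb$ further indices. By the triangle inequality and stationarity,
\[
\E\Big|\frac1N\sum_{i=0}^{N-1}g(U_{i,b})\Big|\le\E\Big|\frac1K\sum_{l=0}^{K-1}g(U_{lb,b})\Big|+\frac{Kb}N\sup|g| .
\]
The right side tends to $\E|K^{-1}\sum_{l<K}g(U^{(l)})|$. By the ergodic theorem this tends to zero as $K\to\infty$.
\end{proof}

The next lemma says that the local fluctuations of a self-similar process at different points cannot cancel each other. The elimination by finite differences is borrowed from the proof of the Darmois--Skitovich theorem [see \cite{KLR}].

Let $W$ be a process in a separable Hilbert space $\Kc$, with $W(0)=0$ and with ergodic increments in the sense of (S3). Suppose that for some $H\in(0,1)$ all the processes
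\[
W^\eps_t(z)=\eps^{-H}\{W(t+\eps z)-W(t)\},\qquad z\ge0,
\]
with $t\ge0$ and $\eps>0$, have the law of $W$. Put
\[
\Kc_0=\{c\in\Kc:\ip c{W(1)}=0\text{ a.s.}\}^\perp .
\]
By separability and self-similarity, $W(t)\in\Kc_0$ almost surely for each $t$.

\begin{lemma}\label{rigid}
Let $\mathcal T\subset[0,\infty)$ be a finite set with at least two points. Let $\xi_t$, $t\in\mathcal T$, be random elements of $\Kc$, which may depend on $W$ in any way. Suppose that for all $x,y\ge0$
\begin{equation}\label{cancel}
\sum_{t\in\mathcal T}\ip{\xi_t}{W^\eps_t(x+yt)}=o_\Prob(1)\qquad(\eps\downarrow0).
\end{equation}
Then $\xi_t\perp\Kc_0$ almost surely for every $t\in\mathcal T$.
\end{lemma}

\begin{proof}
Fix $t_*\in\mathcal T$, put $m=|\mathcal T|-1$, and write $\nabla f(z)=f(z+1)-f(z)$. For $t\ne t_*$, translation of $(x,y)$ by the vector $u_t=(t,-1)/(t-t_*)$ leaves $x+yt$ unchanged and increases $x+yt_*$ by one.

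Apply the $m$ commuting difference operators with steps $u_t$ to the left side of \eqref{cancel}, at the point $(x_0+l,y_0)$ with $l\in\mathbb N_0$. Here $x_0,y_0$ are so large that all $2^m$ points involved have non-negative coordinates. Every term with $t\ne t_*$ is annihilated. With $z_0=x_0+y_0t_*$ we obtain, for each $l$,
\[
\ip{\xi_{t_*}}{\zeta^\eps_l}=o_\Prob(1),\qquad\text{where }\zeta_l^\eps=\nabla^mW^\eps_{t_*}(z_0+l).
\]
For every $\eps$ the sequence $\zeta^\eps=(\zeta^\eps_l)_{l\ge0}$ has the law of $(\nabla^mW(l))_{l\ge0}$. So the pairs $(\xi_{t_*},\zeta^\eps)$ have fixed marginals and are tight in $\Kc\times\Kc^{\mathbb N_0}$. Let $(\xi,\zeta)$ be a weak limit point as $\eps\downarrow0$. It has the same marginals, and almost surely $\ip\xi{\zeta_l}=0$ for all $l$.

Let $\Sigma$ be the support of the law of $\nabla^mW(0)$. The sequence $\zeta$ is ergodic. Hence it almost surely visits every member of a countable base of open sets which meets $\Sigma$, and so its closure contains $\Sigma$. It follows that $\xi\in\Sigma^\perp$ almost surely, and the same holds for $\xi_{t_*}$.

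It remains to show $\Sigma^\perp\subset\Kc_0^\perp$. Let $c\in\Sigma^\perp$ be deterministic. Almost surely the sequence $P(l)=\ip c{W(l)}$ has vanishing $m$-th differences. It is therefore a polynomial with random coefficients, and $P(0)=0$. On the event that this polynomial is non-zero, $|P(l)|/l$ has a limit in $(0,\infty]$. But $P(l)/l$ has the law of $l^{H-1}P(1)$ and tends to zero in probability. Therefore $P(1)=0$ almost surely, which gives $c\perp\Kc_0$.
\end{proof}

\subsection{Proofs for Section \ref{sec2}}\label{pf2}

\subsubsection{Proof of Theorem \ref{surface}}

We start with an observation in the spirit of \cite{OV}. Let $U^\eps\to U$ in probability in a separable normed space, where every $U^\eps$ has the law of $U$. Then for each closed set $N$
\begin{equation}\label{persist}
\Prob(U\in N,\ U^\eps\notin N)\to0 .
\end{equation}
Indeed, for $\kappa>0$ this probability is at most $\Prob(\|U^\eps-U\|>\kappa)+\Prob(0<\operatorname{dist}(U,N)\le\kappa)$. The last term tends to zero as $\kappa\downarrow0$.

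Write $\Lambda_jy=\sum_{t\in\mathcal T}c_j(t)y(t)$ with a common finite set $\mathcal T$, and let $t_j$ be a point involved only in $\Lambda_j$. We distinguish two cases.
\begin{itemize}
\item If $A\not\equiv0$, put $W=A$, $H=H_A$, $\Kc=\R$ and $G_j=\lambda_j$.
\item If $A\equiv0$, put $W=B$, $H=H_B$, $\Kc=\Hc$ and $G_j=2\Lambda_jB$.
\end{itemize}
By (S2), (S3) and Lemma \ref{scaling}, the process $W$ satisfies the conditions of Lemma \ref{rigid} in both cases. Moreover $\Kc_0\ne\{0\}$, and $G_j\in\Kc_0$ almost surely.

Fix $x,y\ge0$ and put $h=1+\eps y$. Define
\[
\tilde A(t)=h^{-H_A}A(\eps x+ht),\qquad\tilde B(t)=h^{-H_B}B(\eps x+ht),
\]
and let $\tilde W$ and $Z^\eps$ be formed from $(\tilde A,\tilde B)$ as $W$ and $Z$ are from $(A,B)$. Contrasts annihilate constants. By Lemma \ref{scaling}, $Z^\eps$ therefore has the law of $Z$, and $\Lambda_j\tilde B$ has the law of $\Lambda_jB$. Since $\eps x+ht=t+\eps(x+yt)$,
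\begin{equation}\label{exp1}
\Lambda_j\tilde W-\Lambda_jW=\eps^H\sum_{t\in\mathcal T}c_j(t)W^\eps_t(x+yt)+O_\Prob(\eps).
\end{equation}
The sum is $O_\Prob(1)$, and $\eps=o(\eps^H)$. In the first case we also have $\Lambda_j\tilde B-\Lambda_jB=O_\Prob(\eps^{H_B})=o_\Prob(\eps^H)$, because $H_B>H_A$. Thus in both cases
\begin{equation}\label{exp2}
Z_j^\eps-Z_j=\eps^H\sum_{t\in\mathcal T}\ip{c_j(t)G_j}{W^\eps_t(x+yt)}+o_\Prob(\eps^H).
\end{equation}

We claim that $G_j\ne0$ almost surely. This needs proof only in the second case. Let $\Omega_j=\{\Lambda_jB=0\}$ and choose a non-zero $c\in\Kc_0$. By \eqref{persist} with $N=\{0\}$, the variable $\mathbf 1_{\Omega_j}(\Lambda_j\tilde B-\Lambda_jB)$ equals zero with probability tending to one. By \eqref{exp1}, condition \eqref{cancel} holds for $\xi_t=\mathbf 1_{\Omega_j}c_j(t)c$. Lemma \ref{rigid}, applied at $t=t_j$, gives $\Prob(\Omega_j)=0$.

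Now let $\Omega_0=\{\Phi(Z)=0\}$. By \eqref{persist}, the variable $\mathbf 1_{\Omega_0}\{\Phi(Z^\eps)-\Phi(Z)\}$ equals zero with probability tending to one. Divide it by $\eps^H$, expand $\Phi$ at $Z$ and use \eqref{exp2}. This gives \eqref{cancel} with
\[
\xi_t=\mathbf 1_{\Omega_0}\sum_{j=1}^k\partial_j\Phi(Z)\,c_j(t)\,G_j ,
\]
which does not depend on $x$ or $y$. Since $\xi_t\in\Kc_0$, Lemma \ref{rigid} shows that $\xi_t=0$ almost surely. For $t=t_j$ only the $j$-th summand is present, and $c_j(t_j)G_j\ne0$. Hence $\partial_j\Phi(Z)=0$ almost surely on $\Omega_0$, for every $j$. This is the first assertion.

The second follows by induction on the degree. It is trivial for non-zero constants, and a non-constant polynomial has a non-zero partial derivative of smaller degree. \hfill$\Box$

\subsubsection{Proof of Theorem \ref{main}}

\textbf{Step 1: Expansions.} Define $Z_{i,b},\hat Z_{i,b}\in\R^k$ by
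\[
(Z_{i,b})_j=\frac{\T_{i,b}(\lambda_j)-\lambda_j^2d}{r_b},\qquad
(\hat Z_{i,b})_j=\frac{\T_{i,b}(\lambda_j)-\lambda_j^2\hat\T_n}{r_b}.
\]
For large $b$ let $\beta_j=b\lambda_j/\floor{b\lambda_j}$, so that $\beta_j\to1$. Expanding the square gives, for $l\in\mathbb N_0$,
\[
(Z_{lb,b})_j=\beta_j\lambda_j\{A_b(l+\lambda_j)-A_b(l)\}+\beta_j^2\|B_b(l+\lambda_j)-B_b(l)\|^2 .
\]
Let $Z^{(l)}$ be the vector $Z$ computed from $Y(l+\cdot)-Y(l)$. We have the following three facts.
\begin{itemize}
\item[(F1)] The arrays $U_{i,b}=Z_{i,b}$ and $U^{(l)}=Z^{(l)}$ satisfy the conditions of Lemma \ref{blocks}.
\item[(F2)] $r_n^{-1}(\hat\T_n-d,\hat\V_n)\weak(Z_k,v(Z))$.
\item[(F3)] $R_{i,b}=(\hat Z_{i,b})_k/v(\hat Z_{i,b})$. If $b\to\infty$ and $n/b\to\infty$, then for every $\kappa>0$ we have $\max_i\Prob(|\hat Z_{i,b}-Z_{i,b}|>\kappa)\to0$.
\end{itemize}
Fact (F1) follows from (S1)--(S3). Fact (F2) holds because its left side equals $((Z_{0,n})_k,v(Z_{0,n}))$. For (F3), the difference has components $-\lambda_j^2(\hat\T_n-d)/r_b=O_\Prob(r_n/r_b)$, and \eqref{potter} applies. The remaining steps use only (F1)--(F3) and Theorem \ref{surface}.

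\medskip\noindent
\textbf{Step 2: The limit law.} For all real $x$ and $q$, the polynomials $v(z)^2$ and $(z_k-x)^2-q^2v(z)^2$ are non-zero. For the second this is seen on the line through $(\lambda_1^2,\dots,\lambda_k^2)$ and the origin, where $v$ vanishes. By Theorem \ref{surface}, $v(Z)>0$ almost surely, and $Z_k-qv(Z)$ has no atoms for any $q$. Hence $F$ is continuous, and (F2) gives $(\hat\T_n-d)/\hat\V_n\weak F$.

\medskip\noindent
\textbf{Step 3: Consistency of $\hat F_n$.} Fix $x$ and let $g(z)=\mathbf 1\{z_k/v(z)\le x\}$. By Step 2, $g$ is almost surely continuous at $Z$. Put
\[
e_{n,b}=\E\Big|\frac1{n-b+1}\sum_{i=0}^{n-b}g(\hat Z_{i,b})-F(x)\Big| .
\]
Let $b\to\infty$ and $n/b\to\infty$. By stationarity, (F1) and (F3), we have $(\hat Z_{i,b},Z_{i,b})\weak(Z,Z)$ along any choice of the indices $i$. Consequently $\max_i\E|g(\hat Z_{i,b})-g(Z_{i,b})|\to0$, and Lemma \ref{blocks} gives $e_{n,b}\to0$.

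This holds along every such sequence of pairs $(n,b)$. Therefore $e(K)=\sup\{e_{n,b}:K\le b\le n/K\}$ tends to zero as $K\to\infty$. By \eqref{weights},
\[
\limsup_{n\to\infty}\E|\hat F_n(x)-F(x)|\le e(K)\qquad\text{for every }K .
\]
Thus $\hat F_n(x)\to F(x)$ in probability. Since $\hat F_n$ is a distribution function and $F$ is continuous, the convergence is uniform in $x$. This proves (a).

\medskip\noindent
\textbf{Step 4: Level and power.} For small $\kappa>0$ choose $q^\pm$ with $F(q^\pm)=1-\alpha\pm\kappa$. By (a), $q^-\le\hat q_{1-\alpha}\le q^+$ with probability tending to one. Together with (F2) this gives $\hat\T_n-\hat q_{1-\alpha}\hat\V_n=d+O_\Prob(r_n)$, which settles the cases $d\ne\Delta$. If $d=\Delta$, Step 2 shows that all limit points of the rejection probability lie in $[\alpha-\kappa,\alpha+\kappa]$. This proves (b).

In (c) we have $q^\pm\to q$ as $\kappa\downarrow0$, so $\hat q_{1-\alpha}\to q$ in probability. The variables
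\[
r_n^{-1}(\hat\T_n-\hat q_{1-\alpha}\hat\V_n-d)\quad\text{and}\quad r_n^{-1}(\hat\T_n-q\hat\V_n-d)
\]
then differ by $o_\Prob(1)$, and they converge in distribution to the atomless variable $Z_k-qv(Z)$. Hence the probability that the number $(\Delta_n-d)/r_n$ lies between them tends to zero.

If $Y=(\tau\Bb,0)$, then $F$ is the distribution function of $\W$. It is strictly increasing, because the Gaussian numerator of $\W$ is independent of the denominator. Also $\gamma=1/2$ by Lemma \ref{scaling}, so a rounding term $O_\Prob(1/n)$ in $\hat\V_n$ is immaterial. \hfill$\Box$

\subsubsection{Proof of Theorem \ref{imposs}}

In both parts the observations are real multiples of a fixed unit vector, and we identify them with real numbers.

\medskip\noindent
\textbf{Part (i).} Let $\xi^{(0)}$ be uniform on $\{1,3\}$. Suppose that $\xi^{(l-1)}$ is bounded and non-constant, with mean $\mu_{l-1}>1$. Write $\Prob_{l-1}$ for the law of the corresponding i.i.d.\ sequence, and put
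\[
s_l=2-1/l,\qquad\eps_l=n_l^{-1/2}\log n_l,\qquad p_l=2^{-l}/n_l .
\]
Choose $n_l>n_{l-1}$, starting from $n_0=1$, so large that
\[
\Prob_{l-1}(L_{n_l}>\mu_{l-1}^2-\eps_l)\ge1-2^{-l}\qquad\text{and}\qquad\eps_l\,p_l^{1/s_l-1}\le2^{-l-1}.
\]
This is possible by the assumption on $L_n$ and because $s_l<2$. Define $\xi^{(l)}=\xi^{(l-1)}-(\eps_l/p_l)I_l$, where $I_l$ is an independent Bernoulli variable with mean $p_l$.

The subtracted term has $L^{s_l}$-norm at most $2^{-l-1}$. So all means are at least $3/2$, and $\xi^{(l)}$ converges almost surely and in every $L^p$ with $p<2$. Call the limit $\xi$. Its mean $\mu$ satisfies $3/2\le\mu\le\mu_{l-1}-\eps_l$, and hence $d\le\mu_{l-1}^2-\eps_l$ for all $l$. Under the natural coupling, samples of size $n_l$ from $\xi$ and from $\xi^{(l-1)}$ differ with probability at most $n_l\sum_{i\ge l}p_i\le2^{1-l}$. For i.i.d.\ copies of $\xi$ we conclude that $\Prob(L_{n_l}>d)\ge1-3\cdot2^{-l}$.

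\medskip\noindent
\textbf{Part (ii).} We first describe the process. Let $\xi_j$ be standard normal, $U$ uniform on $(0,1)$, $\phi_m$ uniform on $(0,2\pi)$, $J_l$ uniform on $\{1,\dots,l\}$ and $\kappa_1$ uniform on $\{0,1\}$, all independent. Take integers $a_0=0$ and $a_l>a_{l-1}+3l$, to be specified below. Let $(\kappa_m)_{m\ge1}$ be the $0$--$1$ sequence with $\kappa_m\ne\kappa_{m-1}$ exactly at the indices $s_l=a_l-l-J_l$. For an integer $Q\ge2$ put $\omega_m=Q^{-m-U}$ and
\[
X_j=1+\xi_j+Q\sum_{m\ge1}\kappa_m\,\omega_m^{1/2}\cos(\omega_mj+\phi_m).
\]
This process satisfies (S1), and $d=1$.

Next we verify (S2). With $w=n\omega_m$, the $m$-th wave contributes at most $Q\min(tw^{1/2},\pi w^{-1/2})$ in absolute value to $n^{-1/2}S(nt)$. The frequencies form a geometric sequence. So the waves with $|m-\log_Qn|>K$ have a total contribution which tends to zero as $K\to\infty$, uniformly in $n$. Each of the other waves contributes
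\[
\kappa_mQw^{-1/2}\{\sin(wt+\phi_m)-\sin\phi_m\}+o(1),
\]
by convergence of Riemann sums. Since $s_l$ is uniform on $l$ points, $\kappa_m$ is constant on $|m-\log_Qn|\le K$ with probability tending to one. Each $\kappa_m$ is uniform on $\{0,1\}$, and $U-\log_Qn$ is uniform modulo one.

Hence (S2) holds with $r_n=n^{-1/2}$, $B\equiv0$ and $A=2(\Bb+\kappa G)$. Here $\Bb$, $\kappa$ and $G$ are independent, $\kappa$ is uniform on $\{0,1\}$, and
\[
G(t)=Q\sum_{m\in\mathbb Z}\omega_m^{-1/2}\{\sin(\omega_mt+\phi_m)-\sin\phi_m\}.
\]

We now choose $Q$. On $\{U<1/2\}$ the term $m=0$ dominates as $Q\to\infty$, and $(\Bb+G)(t)/Q^{1-U/2}\to t\cos\phi_0$. Let $Z$ be the vector \eqref{Z} for $A=2(\Bb+G)$. On the event $\{U<1/2,\ \cos\phi_0>0\}$, which has probability $1/4$, we then have $Z_k>q_{1-\alpha}(\W)v(Z)$ for all large $Q$. By Fatou's lemma we can fix $Q$ such that this inequality has probability greater than $2\alpha$.

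Put $n_l=Q^{a_l}$ and $E_l=\{\kappa_{s_l}=1\}$. The event $E_l$ depends only on $\kappa_1$ and has probability $1/2$. On $E_l$ we have $\kappa_m=1$ for $|m-a_l|\le l$. By the argument above and the portmanteau theorem, for any admissible choice of $(a_l)$,
\begin{equation}\label{bad}
\liminf_{l\to\infty}\Prob\big(\text{\eqref{old} rejects at }n=n_l\mid E_l\big)>2\alpha .
\end{equation}

Finally we choose $a_l$, $l\ge2$, recursively. Condition on $E_l$, so that $\kappa_m=0$ for $s_{l-1}\le m<s_l$. Write $X_j=X'_j+\sigma_j$, where $\sigma_j$ consists of the waves with $m\ge s_l$. The process $X'$ contains at most $a_{l-1}$ waves, whose partial sums are bounded. So it satisfies (S1)--(S3) with $Y=(2\Bb,0)$, and its law does not depend on $a_l,a_{l+1},\dots$. Moreover
\[
\sum_{j\le n_l}\sigma_j^2\le n_l\Big(Q\sum_{m\ge a_l-2l}Q^{-m/2}\Big)^2=:C_l,
\]
and $C_l$ depends only on $l$ and $Q$.

Let $N_n$ be the set of samples of size $n$ on which the given test and \eqref{old} disagree. Given all variables except $(\xi_j)$, the two samples differ by a shift of a standard Gaussian vector. The likelihood ratio has second moment at most $e^{C_l}$. The Cauchy--Schwarz and Jensen inequalities give
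\[
\Prob\big((X_j)_{j\le n_l}\in N_{n_l}\mid E_l\big)\le e^{C_l/2}\,\Prob\big((X'_j)_{j\le n_l}\in N_{n_l}\mid E_l\big)^{1/2}.
\]
By assumption we can take $a_l$ so large that the right side is below $1/l$. Together with \eqref{bad} and $\Prob(E_l)=1/2$ this proves (ii). \hfill$\Box$

\subsection{Proofs for Section \ref{sec3}}

\subsubsection{Proof of Proposition \ref{rate}}

Let $\theta=m/n\in[\eps_0,1-\eps_0]$ and $\theta_n=m_0/n$. Direct calculation gives $\hat f(m)^{1/2}=\|g(m)\delta+E(m)\|$, where
\[
g(m)=\frac{(\theta\wedge\theta_n)\{1-(\theta\vee\theta_n)\}}{\sqrt{\theta(1-\theta)}},\qquad
E(m)=\frac{\theta S(n)-S(m)}{n\sqrt{\theta(1-\theta)}} .
\]
By the ergodic theorem, $M_n=\max_{l\le n}\|S(l)\|/n\to0$ almost surely. There are constants $c,C>0$, depending only on $\eps_0$, such that for large $n$ we have $g(m)\ge c$, $\|E(m)\|\le CM_n$ and
\begin{align*}
g(m_0)-g(m)&\ge c\,|m-m_0|/n,\\
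\|E(m)-E(m_0)\|&\le C\big\{\|S(m)-S(m_0)\|+|m-m_0|M_n\big\}/n .
\end{align*}
Let $u_m$ be the unit vector in the direction of $g(m)\delta+E(m)$. With probability tending to one, $\ip{u_m}\delta\ge\|\delta\|/2$ for all $m$. On this event the Cauchy--Schwarz inequality yields
\begin{align*}
\hat f(m_0)^{1/2}-\hat f(m)^{1/2}
&\ge\big\langle u_m,\{g(m_0)-g(m)\}\delta+E(m_0)-E(m)\big\rangle\\
&\ge\big\{(c\|\delta\|/2-CM_n)|m-m_0|-C\|S(m)-S(m_0)\|\big\}/n .
\end{align*}
For $m=\hat m$ the left side is not positive. So with probability tending to one, $\|S(\hat m)-S(m_0)\|\ge c'|\hat m-m_0|$, where $c'=c\|\delta\|/(4C)$. By stationarity, $\limsup_n\Prob(|\hat m-m_0|>K)$ is at most
\[
\Prob\Big(\sup_{l>K}\frac1l\Big\|\sum_{j=1}^l\eta_j\Big\|\ge c'\Big)+\Prob\Big(\sup_{l>K}\frac1l\Big\|\sum_{j=1}^l\eta_{-j}\Big\|\ge c'\Big).
\]
By the ergodic theorem both terms tend to zero as $K\to\infty$. \hfill$\Box$

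\subsubsection{Proof of Theorem \ref{cpthm}}

If $\delta=0$, then $\|\hat\delta\|\le3M_n/\eps_0\to0$, so $\Prob(\hat\D_n>\Delta/2)\to0$. Assume from now on that $\delta\ne0$. Define the contrasts
\[
\Lambda_jy=\frac{y(\theta_0+\lambda_j(1-\theta_0))-y(\theta_0)}{1-\theta_0}-\frac{y(\lambda_j\theta_0)-y(0)}{\theta_0}.
\]
The point $\theta_0+\lambda_j(1-\theta_0)$ is involved only in $\Lambda_j$. So Theorem \ref{surface} applies to $Z_j=\lambda_j\Lambda_jA+\|\Lambda_jB\|^2$. We verify the analogues of (F1)--(F3). Put
\[
E_{i,b,j}=b^{-1}\Lambda_j\{S(i+b\,\cdot)\},\qquad
(Z_{i,b})_j=r_b^{-1}\big\{2\lambda_j\ip\delta{E_{i,b,j}}+\|E_{i,b,j}\|^2\big\}.
\]
These are stationary in $i$, we have $\|E_{i,b,j}\|=O_\Prob(\sqrt{r_b})$, and
\[
(Z_{lb,b})_j=\lambda_j\Lambda_j\{A_b(l+\cdot)\}+\|\Lambda_j\{B_b(l+\cdot)\}\|^2 .
\]
Hence (F1) holds.

On the event $|\hat m-m_0|\le K$ we have $|\floor{b\hat m/n}-b\theta_0|\le K+2$ for all $b\le n$. The summation limits in $D$ then differ from those in $E_{i,b,j}$ by a bounded amount. The two normalizing factors differ from $1/(b\theta_0)$ and $1/(b(1-\theta_0))$ by $O(b^{-2})$. Since $\E\|\eta_0\|<\infty$, the resulting error is bounded on this event by a variable with mean $O(1/b)$. A constant mean contributes $O(1/b)$ to $D$, and in the full sample at most $K$ observations lie on the wrong side of $\hat m$. Proposition \ref{rate} therefore gives
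\begin{align}
D(X;\hat m,\lambda_j)&=\lambda_j\delta+E_{0,n,j}+O_\Prob(1/n),\label{full}\\
D\big(X_{i+1},\dots,X_{i+b};\floor{b\hat m/n},\lambda_j\big)&=E_{i,b,j}+O_\Prob(1/b).\label{window}
\end{align}
The bound \eqref{window} holds as $b\to\infty$ along any choice of windows in which the mean is constant.

Since $\gamma<1$, we have $1/n=o(r_n)$, and \eqref{full} gives (F2) for $(\hat\D_n,\hat\V_n^{cp})$. It also gives $\|\hat\delta-\delta\|=O_\Prob(\sqrt{r_n})$. From \eqref{window} we then obtain
\[
\T^{cp}_{i,b}(\lambda_j)-\lambda_j^2\hat\D_n=r_b(Z_{i,b})_j+O_\Prob\big(\sqrt{r_nr_b}+1/b\big).
\]
If $b\to\infty$ and $n/b\to\infty$, the remainder is $o_\Prob(r_b)$ by \eqref{potter}. So (F3) holds for all but at most $b$ of the $n-b+1$ windows, and the exceptional windows change $e_{n,b}$ by $o(1)$.

Steps 2--4 in the proof of Theorem \ref{main} now give the limits $0$, $\alpha$ and $1$ for the probability that $\hat\D_n>\Delta+\hat q^{cp}_{1-\alpha}\hat\V^{cp}_n$. If $\|\delta\|^2\ge\Delta$, then $\hat\D_n>\Delta/2$ with probability tending to one. The same limits therefore hold for the test \eqref{cptest}. \hfill$\Box$

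\end{document}
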